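# The Deterministic Complexity of Smooth Strongly Convex Minimization in $\ell_p$, $p\ge2$, up to Subpolynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of functions on $\mathbb R^n$ that are smooth and strongly convex in the same $\ell_p$ norm, $2\le p\le\infty$, with condition number $\kappa$. Such functions exist only if $\kappa\ge n^{1-2/p}$. Suppose that $\kappa\ge 2n^{1-2/p}$ and that $N=\min\{n,\kappa^{p/(p+2)}\}$ is large. We prove that every deterministic first-order method needs $N^{1-o(1)}\log(1/\varepsilon)$ queries to reach relative accuracy $\varepsilon\le1/5$. The better of restarted accelerated mirror descent and the center of gravity method needs $O(N\log(\kappa/\varepsilon))$. Thus, for deterministic methods, the Euclidean rate $\sqrt\kappa$ fails for every $p>2$. In $\ell_\infty$, when $\kappa$ is twice its smallest possible value, no such method improves on steepest descent by more than a subpolynomial factor. The hard instances for constant accuracy have dimension nearly linear in the number of queries.

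## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex with respect to $\|\cdot\|_p$, and let $\kappa=L/\mu$. We ask how many gradient evaluations are needed to minimize $f$. For $p=2$ and large $n$, the answer is $\Theta(\sqrt\kappa\log(1/\varepsilon))$, see Nemirovski and Yudin [1983], Nesterov [2004] and Drori and Taylor [2022]. Steepest descent needs $O(\kappa\log(1/\varepsilon))$ in any norm.

Acceleration in other norms relies on a distance generating function $\psi$. Krichene et al. [2015] derive accelerated mirror descent from a Lyapunov function, and obtain a $O(1/k^2)$ rate when the mirror operator $\nabla\psi^*$ is Lipschitz. They leave rates under strong convexity, and the analysis of restarts, to future work.

Restarting such a method halves the error in $O(\sqrt{\kappa D})$ steps, where $D$ is the range on the unit ball of a $1$-strongly convex $\psi$. For $p>2$, $D$ is at least of order $n^{1-2/p}$ [d'Aspremont et al., 2018]. A uniformly convex $\psi$ gives $O(\kappa^{p/(p+2)})$ steps instead [Nemirovski and Nesterov, 1985].

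There are reasons to suspect that these bounds are wasteful. A restart uses strong convexity only to bound the distance to the minimizer. Moreover, $\kappa$ is always at least $n^{1-2/p}$, so it already contains the price of the geometry. The rate $\sqrt\kappa$ does hold in general norms when strong convexity comes from a known regularizer, see Diakonikolas and Guzmán [2021] and also Cohen et al. [2021].

Existing lower bounds do not decide the question. Guzmán and Nemirovski [2015] show that the error after $k$ queries is at least of order $L/k$, up to a logarithm, for smooth convex functions on the cube of dimension $k$. Adding $\frac\mu2\|x\|_2^2$ to their instance costs about $\mu k$ at the minimizer. This forces $\mu\lesssim L/k^2$, and only recovers $\sqrt\kappa$. The bounds of Dragomir et al. [2022] and Aguirre and Ostrovskii [2026] concern relative smoothness, which defines a different class.

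We show that, for deterministic methods, restarts are optimal up to a subpolynomial factor until cutting plane methods become faster. The difficulty is the dimension. In $\ell_\infty$ we have $\kappa\ge n$, so a lower bound close to $\kappa$ can spend only $n^{o(1)}$ coordinates per query. Hiding each new direction in its own block of coordinates, orthogonally to all past queries, would take about $k^2$ coordinates for $k$ queries, and would again give $\sqrt\kappa$.

Section 2 states the result and Section 3 recalls the upper bound. Section 4 contains three auxiliary lemmas. We construct the resisting oracle in Section 5, and analyze it in Sections 6 and 7.

## 2 Complexity of strongly convex minimization in $\ell_p$

We consider differentiable functions such that, for all $x,x'\in\mathbb R^n$,
$$\frac\mu2\|x'-x\|_p^2\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\frac L2\|x'-x\|_p^2 .$$
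For $p\ge 2$, this class is nonempty exactly when $\kappa\ge n^{1-2/p}$, see for example Dorn et al. [2026, Corollary O.1].

A deterministic first-order method knows $p,\mu,L$. It queries arbitrary points $x$, receives $(f(x),\nabla f(x))$, and outputs a point $\hat x$. Its computation and memory are unrestricted. Let $\mathcal C_p(n,\kappa,\varepsilon)$ be the smallest number of queries with which such a method guarantees
$$f(\hat x)-f^\star\le\varepsilon\,(f(0)-f^\star).$$

**Theorem 1.** *There are absolute constants $C,N_0$ with the following property. Let $2\le p\le\infty$, $\kappa\ge2n^{1-2/p}$ and $0<\varepsilon\le1/5$, and suppose that $N=\min\{n,\kappa^{p/(p+2)}\}\ge N_0$. Then*
$$N\,e^{-C\sqrt{\log N}}\,\log\frac1\varepsilon\ \le\ \mathcal C_p(n,\kappa,\varepsilon)\ \le\ CN\log\frac\kappa\varepsilon .$$

For $p=\infty$, the exponent $p/(p+2)$ is $1$. In particular, taking $\kappa=2n$ gives the lower bound $\kappa^{1-o(1)}\log(1/\varepsilon)$ in $\ell_\infty$. The upper bound in Theorem 1 is classical. The lower bound follows from the next proposition.

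Throughout, $|\cdot|$ is the Euclidean norm, $x(i)$ is the $i$-th coordinate of $x$, and $g'[h]$, $g''[h]$ are the first and second derivatives of $g$ in the direction $h$. The letter $C$ denotes absolute constants. We take $k=2^J$ sufficiently large, and call a quantity *subpolynomial* if it is $2^{O(\sqrt J)}$.

**Proposition 1.** *There are $n,A,\mu_0,L_0$ depending only on $k$, with $A\ge1$ and with $n/k$, $A$, $1/\mu_0$, $L_0/k$ subpolynomial, such that the following holds. An oracle can answer any $k/2$ adaptive queries in $\mathbb R^n$ so that its answers are the values and gradients of a $C^2$ function $f$, with minimizer $x^\star$, satisfying:*

1. *$\mu_0\|h\|_\infty^2\le f''[h]\le L_0\|h\|_\infty^2$ everywhere;*
2. *$f(0)=1$, $f^\star\ge0$ and $1/2\le|x^\star|\le k$;*
3. *every query $x$ has $f(x)\ge f^\star+1/4$ and $|x-x^\star|\ge1/2$;*
4. *$f(x)=A|x|^2$ if $|x|\ge k^4$, and $f(x)=f^\star+A|x-x^\star|^2$ if $|x-x^\star|\le2k^{-3}$.*

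## 3 Proof of the upper bound

In this section, we recall the restart argument of Nemirovski and Nesterov [1985] in Lyapunov form, with constants independent of $p$.

Let $p<\infty$, and suppose that $\|x_0-x^\star\|_p\le R$. Let $\psi(x)=2^p\|x-x_0\|_p^p$. By Clarkson's inequality, its Bregman divergence satisfies $D_\psi(x,x')\ge\|x-x'\|_p^p$.

---

**Algorithm 1** One round of accelerated mirror descent, of length $t$

1. Let $\rho=2Rt^{-1/p}$, $s=\rho^{p-2}/L$, $\tilde x_0=\tilde z_0=x_0$ and $z_0=0$.
2. For $i=1,\dots,t$, with $\lambda_i=2/(i+1)$:
   - $x_i=\lambda_i\tilde z_{i-1}+(1-\lambda_i)\tilde x_{i-1}$,
   - $z_i=z_{i-1}-is\nabla f(x_i)$ and $\tilde z_i=\nabla\psi^*(z_i)$,
   - $\tilde x_i=\lambda_i\tilde z_i+(1-\lambda_i)\tilde x_{i-1}$.

---

Consider the energy
$$E_i=\tfrac{i(i+1)}2s\,(f(\tilde x_i)-f^\star)+D_\psi(x^\star,\tilde z_i),$$
and let $d_i=\|\tilde z_i-\tilde z_{i-1}\|_p$. By smoothness and convexity, the first term increases at step $i$ by at most $is\langle\nabla f(x_i),\tilde z_i-x^\star\rangle+Lsd_i^2$. By the three-point identity,
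$$is\langle\nabla f(x_i),\tilde z_i-x^\star\rangle=D_\psi(x^\star,\tilde z_{i-1})-D_\psi(x^\star,\tilde z_i)-D_\psi(\tilde z_i,\tilde z_{i-1}).$$
Thus $E_i-E_{i-1}\le\rho^{p-2}d_i^2-d_i^p\le\rho^p$. Since $E_0\le t\rho^p$, we obtain $f(\tilde x_t)-f^\star\le16LR^2t^{-1-2/p}$.

If $f(x_0)-f^\star\le\Delta$, we can take $R^2=2\Delta/\mu$, and a round of length $\lceil(64\kappa)^{p/(p+2)}\rceil$ halves $\Delta$. We start from $\Delta=\|\nabla f(0)\|_*^2/(2\mu)$, which lies between $f(0)-f^\star$ and $\kappa(f(0)-f^\star)$. This gives $O(\kappa^{p/(p+2)}\log(\kappa/\varepsilon))$ queries.

Now let $p\le\infty$. The ball of radius $\|\nabla f(0)\|_*/\mu$ contains $x^\star$, and the variation of $f$ on it is at most $4\kappa^2(f(0)-f^\star)$. After $t$ queries, the center of gravity method has error at most $(1-1/e)^{t/n}$ times this variation [Bubeck, 2015, Theorem 2.1]. This gives $O(n\log(\kappa/\varepsilon))$ queries. Since $N=n$ when $p=\infty$, the upper bound follows in all cases. ∎

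## 4 Auxiliary lemmas

Let $q=J+2$. Fix a smooth function $\varphi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.

### 4.1 A local smooth maximum

The first lemma plays the role of the local smoothing of Guzmán and Nemirovski [2015]. For $\tau>0$ and a vector $z$ with at most $2^q$ entries, let $\operatorname{smax}_\tau(z)$ be the unique $s$ such that
$$\sum_i\big(1+(z_i-s)/\tau\big)_+^q=1 .$$

**Lemma 1.** *The function $\operatorname{smax}_\tau$ is $C^2$, its gradient is a probability vector, and*
$$\max_iz_i\le\operatorname{smax}_\tau(z)\le\max_iz_i+\frac\tau2,\qquad 0\le\operatorname{smax}_\tau''[h]\le\frac{16q}\tau\|h\|_\infty^2 .$$
*Entries with $z_i\le\max_jz_j-\tau$ have zero partial derivative, and deleting them changes neither the value nor the other partial derivatives.*

*Proof.* The sum is at least $1$ at $s=\max z_i$, and at most $1$ at $s=\max z_i+\tau/2$. At the solution, let $r_i=(1+(z_i-s)/\tau)_+\in[0,1]$. Implicit differentiation gives
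$$s'[h]=\frac{\sum r_i^{q-1}h_i}{\sum r_i^{q-1}},\qquad s''[h]=\frac{q-1}\tau\,\frac{\sum r_i^{q-2}(h_i-s'[h])^2}{\sum r_i^{q-1}} .$$
We have $\sum r_i^{q-1}\ge1$, and $\sum r_i^{q-2}\le4$ by Hölder's inequality. Finally, $r_i=0$ whenever $z_i\le\max_jz_j-\tau$. ∎

### 4.2 An online partition of unity

The second lemma is an online combination of sparse partitions [Awerbuch and Peleg, 1990] and gentle partitions of unity [Lee and Naor, 2005].

**Lemma 2.** *There is a subpolynomial integer $B$ with the following property. Let $w>0$, and let at most $k$ points $\xi_1,\xi_2,\dots$ of a Euclidean space arrive one at a time. One can maintain a growing set of cells $c$ with fixed centers $\zeta_c$, and smooth nonnegative weights $\chi_c$, together with a default weight $\chi_\emptyset$, which sum to one and satisfy:*

1. *for $c\neq\emptyset$, $\chi_c$ is supported in the ball of radius $w$ around $\zeta_c$;*
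2. *$\sum_c|\chi_c'[h]|\le B|h|/w$ and $\sum_c|\chi_c''[h]|\le B^2|h|^2/w^2$, where the sums include $\emptyset$;*
3. *once $\xi_t$ has arrived, the weights never change in some neighborhood of $\xi_t$. In that neighborhood $\chi_\emptyset=0$, and all weights vanish except those of at most $B$ cells, which we call active at $\xi_t$.*

*Proof.* Let $D=2^{\lceil\sqrt J\rceil}$, $r=w/(3\cdot4^{\sqrt J})$ and $R_j=2r\cdot4^j$. Each center has a rank $j\ge0$, and it *covers* the points within distance $R_j$. We treat an arriving point $\xi$ as follows.

- If no center covers $\xi$, it becomes the center of a new cell of rank $0$.
- Otherwise, let $j$ be the highest rank of a center covering $\xi$. If at least $D$ centers of rank $j$ lie within $2R_j$ of $\xi$, then $\xi$ becomes the center of a new cell of rank $j+1$.
- In the remaining case, $\xi$ joins a cell of rank $j$ whose center covers it.

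A center belongs to its own cell.

Centers of rank $j$ are more than $R_j$ apart. Hence the balls of radius $2R_j$ around centers of rank $j+1$ are disjoint, and each contains at least $D$ centers of rank $j$. All ranks are therefore at most $\log_Dk\le\sqrt J$.

Next, consider the points in a ball of radius $r$ that belong to cells of rank $j$. At most one of them is a center. If there are others, let $\xi$ be the last of these. The centers of $\xi$ and of the points preceding it lie within $R_j+2r\le2R_j$ of $\xi$, so there are fewer than $D$ of them. The ball thus meets at most $D$ cells of each rank, and at most $D(\sqrt J+1)$ cells in total.

Now define
$$\beta_s(\xi)=\varphi(|\xi-\xi_s|/r)^q,\qquad\pi_s=\beta_s\prod_{j<s}(1-\beta_j),\qquad\pi_\emptyset=\prod_j(1-\beta_j).$$
Let $\chi_c$ be the sum of $\pi_s$ over the points $\xi_s$ of the cell $c$, and let $\chi_\emptyset=\pi_\emptyset$. Property 1 holds because $R_j+r\le w$. Property 3 holds because $\beta_t=1$ near $\xi_t$. The active cells are those containing a point $\xi_s$, $s\le t$, within distance $r$ of $\xi_t$.

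For property 2, let $\tilde\beta_s=\beta_s+1/k$. Since $\varphi^{q-2}\le4\varphi^q+1/k$, we have
$$|\beta_s'[h]|\le C\tilde\beta_s\,q|h|/r,\qquad|\beta_s''[h]|\le C\tilde\beta_s\,(q|h|/r)^2 .$$
The vector $\pi$ is the law of the first success in independent trials with success probabilities $\beta_s$. It is multilinear in $\beta$, and for $s<s'$,
$$\Big\|\frac{\partial\pi}{\partial\beta_s}\Big\|_1\le2\prod_{j<s}(1-\beta_j),\qquad\Big\|\frac{\partial^2\pi}{\partial\beta_s\partial\beta_{s'}}\Big\|_1\le2\prod_{j<s',\,j\ne s}(1-\beta_j).$$
Moreover, $\sum_{s'>s}\tilde\beta_{s'}\prod_{s<j<s'}(1-\beta_j)\le2$ for every $s\ge0$. The chain rule now gives $\|\pi'[h]\|_1\le Cq|h|/r$ and $\|\pi''[h]\|_1\le C(q|h|/r)^2$. We can take $B=\lceil Cq4^{\sqrt J}\rceil$. ∎

### 4.3 Orthogonalization on few coordinates

Write $|g|_S$ for the Euclidean norm of the restriction of $g$ to a set $S$ of coordinates. We say that $S$ *dominates* a subspace $U\subset\mathbb R^n$ if $|g(i)|\le|g|_S$ for all $g\in U$ and all $i\notin S$.

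In this case, the functional $g\mapsto g(i)$ on $U$ is represented by a vector of norm at most one supported on $S$. So every $i\notin S$ has a *lift* $\tilde e_i$ such that
$$\tilde e_i\perp U,\qquad\tilde e_i-e_i\text{ is supported on }S,\qquad|\tilde e_i-e_i|\le1. \tag{1}$$
The next proof uses a determinant potential, as in online row sampling [Cohen et al., 2016].

**Lemma 3.** *Let $U$ grow from $\{0\}$ by the addition of one vector at a time. One can maintain a growing set $S$ that dominates $U$ and has at most $\dim U\cdot\log_2(4n)$ elements.*

*Proof.* For a basis of $U$, let $V(U,S)$ be the Gram determinant of its restriction to $S$, divided by its full Gram determinant. This ratio does not depend on the basis, it increases with $S$, and it is at most one. Initially it equals one.

Suppose that $S$ dominates $U$, and that $v\notin U$ is added. Subtracting an element of $U$, we may assume that the restriction of $v$ to $S$ is orthogonal to that of $U$. Add to $S$ a coordinate $i$ that maximizes $|v(i)|$. If $i$ was not in $S$, then for all $g\in U$,
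$$|v-g|_{S\cup\{i\}}^2\ge|g|_S^2+(v(i)-g(i))^2\ge g(i)^2+(v(i)-g(i))^2\ge\frac{v(i)^2}2\ge\frac{|v|^2}{2n}.$$
If $i$ was in $S$, the same bound follows from $|v-g|_S\ge|v|_S$. Hence $V$ is divided by at most $2n$.

Then, as long as some $i\notin S$ violates domination for the enlarged subspace $U$, add it to $S$. This multiplies $V$ by $1+\max_{g\in U\setminus\{0\}}g(i)^2/|g|_S^2>2$. Since $V\le1$, the total number of these further additions is at most $\dim U\cdot\log_2(2n)$. ∎

## 5 The resisting oracle

In this section, we define the objective in terms of data that the oracle chooses as it goes, and then give the rule for choosing them.

### 5.1 Edges and pools

For $1\le b\le k$, let $\ell=\ell(b)$ be the largest power of two dividing $b$, and let $a=a(b)=b-\ell(b)$. *Edge $b$* joins $a$ to $b$. These edges form the binary indexed tree of Fenwick [1994] on $\{0,\dots,k\}$, rooted at $0$. We use the following facts.

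- The tree has depth at most $J$, and $a(k)=0$.
- The intervals $(a,b]$ of a given length are disjoint. So each $t$ lies in at most $J+1$ intervals, and $\sum_b\ell(b)\le(J+1)k$.
- For $t\in(a,b]$, the path from $t$ to $a$ uses at most $J$ edges, all with indices in $(a,b]$.

The *scales* are the numbers $w=2^{-j}$, $0\le j\le2J+4$. Let
$$m=(J+1)(2J+5)B,\qquad R=32mJ,\qquad\Theta=2m\sqrt{J+1},\qquad n=R\sum_b\ell(b).$$
We partition the $n$ coordinates into *pools* $P_b$ of size $R\ell(b)$. The oracle chooses the following data.

- Orthogonal vectors $v_0,\dots,v_k$ with $|v_t|\ge1$. They define
$$y_t(x)=\frac{\langle v_t,x\rangle}{|v_t|^2},\qquad\xi(x)=x-\sum_ty_t(x)v_t .$$
- For each edge $b$ and scale $w$, cells and weights on $\mathbb R^{P_b}$, as in Lemma 2.
- For each such cell $c$, and each step $t\in(a,b]$ at which $c$ is active, a *pick* $(i,\sigma)\in P_b\times\{\pm1\}$. It defines the affine function
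$$z_{c,t}(x)=-\sigma\,(x(i)-\zeta_c(i)).$$

### 5.2 The objective

For a cell $c$ of edge $b$ and scale $w$, let
$$u_c=\operatorname{smax}_w\Big(\operatorname{smax}_{w/\ell}\big(z_{c,t}-w\tfrac{t-a}\ell\big)_{t},\ \ (-y_t-2w)_{a<t\le b}\Big), \tag{2}$$
where the inner maximum is over the steps at which $c$ is active. Let $u_\emptyset=\operatorname{smax}_w(-y_t-2w)_{a<t\le b}$, and
$$u_{b,w}=\sum_c\chi_c(\xi|_{P_b})\,u_c ,$$
where the sum includes $\emptyset$.

Let $\gamma=k^{-2}$. We fix three smooth convex functions on $\mathbb R$:

- $H$ vanishes on $(-\infty,\gamma]$ and has $0\le H''\le2$, with $H''=2$ on $[2\gamma,4]$ and $H''=0$ on $[5,\infty)$. Thus $0\le H'(s)\le\min\{2s_+,10\}$.
- $G$ vanishes on $(-\infty,8]$ and has $G'=52$ on $[9,\infty)$. We write $G_w(s)=w^2G(s/w)$.
- $\omega$ vanishes on $[-2,2]$ and has $0\le\omega''\le2$, with $\omega''=2$ outside $[-3,3]$.

Let
$$\theta(y,M)=2y^2+2M^2-H(y+M)=(y-M)^2+\big[(y+M)^2-H(y+M)\big].$$
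The bracket is convex and nonnegative, and $\theta(1,1)\le8\gamma$.

Let $A=C_1J^4B^2$, where $C_1$ is a large absolute constant. Let $d_t=2\deg(t)+1_{t=0}$, which is at most $A$. We introduce one auxiliary variable $M_b$ for each edge, and define
$$\begin{aligned}\Phi={}&A|\xi|^2+(y_0-1)^2+\sum_t(A|v_t|^2-d_t)\,\omega(y_t)\\&+\sum_b\Big[\theta(y_a,M_b)+\theta(y_b,M_b)+\sum_wG_w\big(M_b+y_a+4u_{b,w}\big)\Big].\end{aligned} \tag{3}$$
Treating $x,y,\xi$ as independent arguments, let $F(x,y,\xi)=\min_M\Phi$. The objective is
$$f(x)=F(x,y(x),\xi(x)).$$
The function $\Phi$ is separable in $M$, with $\partial^2\Phi/\partial M_b^2\ge4$. Hence the minimizing $M$ is unique, $F$ is $C^2$, and the partial derivatives of $F$ are those of $\Phi$ at the minimizer.

The terms of (3) have the following roles. The $\theta$ terms tie $y_b$ to $y_a$. Since the tree is shallow, this gives strong convexity in $\ell_\infty$ while keeping $f$ small at $y=(1,\dots,1)$. When $y_b=0$, edge $b$ can reveal $v_b$ only if $M_b>0$. The $G_w$ terms prevent this, using $u_{b,w}$ as an approximation of $\max_{a<t\le b}(-y_t)$.

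To reveal only one index at a time, this approximation needs a large curvature. We can afford that curvature in single coordinates, but not in the functionals $y_t$, whose $\ell_1$ norms may be large. Inside a cell, $z_{c,t}$ depends on a single coordinate and stays within $w$ of $-y_t$. Finally, the $\omega$ terms make $f-A|x|^2$ Lipschitz.

### 5.3 Choosing the data

Edge $b$ is *live* at step $t$ if $a<t\le b$. Let $I_j$ be the set consisting of $j$ and its descendants in the tree. The *load* of coordinate $i$ after step $t$ is
$$\Big(\sum_{j=0}^k\Big(\sum_{s\in I_j,\ s\le t}v_s(i)\Big)^2\Big)^{1/2}.$$

Let $F^t$ be the function $F$ built from the cells, weights and picks available after step $t$, with $y_s$ replaced by $0$ for $s>t$. Let
$$f^t(x)=F^t\Big(x,\ y_0(x),\dots,y_t(x),\ x-\sum_{s\le t}y_s(x)v_s\Big).$$

The oracle maintains a subspace $U$, initially $\{0\}$. After each addition to $U$, it updates a dominating set $S$ by Lemma 3.

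---

**Algorithm 2** Resisting oracle

For $t=0,\dots,k$:

1. Let $x_t$ be the pending query, or $0$ if no queries remain. Add $x_t$ to $U$, and let $\xi_t=x_t-\sum_{s<t}y_s(x_t)v_s$.
2. The step is *blocked* if $t=0$, or if some live edge has fewer than $m$ coordinates in $P_b\setminus S$. In that case, make a single pick $(i,1)$ with any $i\notin S$, attached to no cell.
3. If the step is not blocked, then for each live edge $b$ and each scale $w$:
   - present $\xi_t|_{P_b}$ to the construction of Lemma 2;
   - for each active cell $c$, pick the coordinate $i$ maximizing $|\xi_t(i)-\zeta_c(i)|$ among those of $P_b\setminus S$ not yet picked, with a sign such that $\sigma(\xi_t(i)-\zeta_c(i))\le0$.
4. Let $v_t=\sum\sigma\tilde e_i$, summed over the picks of this step, with the lifts given by (1).
5. Add to $U$ the vector $v_t$, and the vectors $e_i$ for all coordinates that were just picked or whose load exceeds $\Theta$.
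6. If the step is not blocked, answer the query with $(f^t(x_t),\nabla f^t(x_t))$, and add to $U$ the vector $\partial_\xi F^t$ evaluated at $x_t$. Otherwise, the query remains pending.

---

The choice of an extremal coordinate in line 3, and the decreasing offsets in (2), are the classical device of Nemirovski and Yudin [1983]. Here it is applied separately in each cell.

## 6 Proof of Proposition 1

We need four lemmas. For $\eta\in\mathbb R^{k+1}$, let $\delta_0=\eta_0$ and $\delta_b=\eta_b-\eta_{a(b)}$ be its increments along the tree.

**Lemma 4.** *Algorithm 2 is well defined, and has the following properties.*

1. *The $v_t$ are orthogonal, $1\le|v_t|\le2m$, and $y_s(x_t)=0$ for $s\ge t$. In particular $\xi(x_t)=\xi_t$.*
2. *If $(i,\sigma)$ is the pick of cell $c$ at step $t$, then for all $x$,*
$$z_{c,t}(x)=-y_t(x)-\sigma\big(\xi(x)(i)-\zeta_c(i)\big). \tag{4}$$
3. *For all $\eta$, $\|\sum_t\eta_tv_t\|_\infty\le2\Theta|\delta|$.*
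4. *At least $k/2$ steps are not blocked.*

*Proof.* Each step makes between $1$ and $m$ picks, on distinct coordinates outside $S$. By (1), $v_t(i)=\sigma$ on each of them, and $|v_t|\le2m$. Moreover, $v_t$ is orthogonal to $x_0,\dots,x_t$ and $v_0,\dots,v_{t-1}$, which belong to $U$. This proves property 1.

If $e_i\in U$, domination forces $i\in S$. Hence the support of $v_s$ is contained in $S$ after step $s$. A coordinate $i$ picked at step $t$ therefore has $v_s(i)=0$ for $s<t$. It also has $v_s(i)=0$ for $s>t$, since by then $e_i\in U$. Thus $x(i)=\xi(x)(i)+\sigma y_t(x)$, which gives (4).

Each $t$ belongs to at most $J+1$ sets $I_j$, so one step increases a load by at most $2m\sqrt{J+1}=\Theta$. Once a load exceeds $\Theta$, it stays constant by line 5. All loads are thus at most $2\Theta$. Since
$$\sum_t\eta_tv_t=\sum_j\delta_j\sum_{s\in I_j}v_s,$$
property 3 follows from the Cauchy–Schwarz inequality.

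By orthogonality, the squared loads always sum to at most $(J+1)(k+1)4m^2=(k+1)\Theta^2$. So at most $k+1$ loads ever exceed $\Theta$, and $\dim U\le(m+4)(k+1)\le4mk$ at all times. For large $k$ we have $4n\le k^2$, and Lemma 3 gives
$$|S|\le8mkJ=Rk/4<n .$$
In particular, the pick in line 2 is always possible.

If edge $b$ blocks a step, at least $R\ell(b)/2$ coordinates of its pool are in $S$. The pools are disjoint, so the lengths of these edges sum to at most $2|S|/R\le k/2$. Edge $b$ is live for $\ell(b)$ steps. Hence at most $k/2$ of the steps $1,\dots,k$ are blocked. ∎

For a direction $h\in\mathbb R^n$, we write $\eta_t=y_t(h)$, $h^\perp=\xi(h)$ and $h_b=h^\perp|_{P_b}$. We also let
$$\bar\eta_b=\max_{a\le t\le b}|\eta_t|,\qquad o_b=\max_{a<t\le b}|\eta_t-\eta_a| .$$
The facts of Section 5.1, with $\sum_t\eta_t^2\le|h|^2$, give
$$\sum_b|h_b|^2=|h^\perp|^2,\qquad\sum_b\bar\eta_b^2\le2(J+1)|h|^2,\qquad\sum_bo_b^2\le(J+1)^2|\delta|^2 . \tag{5}$$

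**Lemma 5.** *Regard $u=u_{b,w}$ as a function of $x$, and let $\bar u=\max_{a<t\le b}(-y_t(x))$. Then*
$$|u-\bar u|\le2w,\qquad|u'[h]|\le\bar\eta_b+3B|h_b| .$$
*Moreover, $w\,u''[h]=e_1+e_2$, where*
$$0\le e_1\le16q\big((\bar\eta_b+|h_b|)^2+\ell\|h\|_\infty^2\big),\qquad|e_2|\le2B|h_b|\,o_b+4B^2|h_b|^2 .$$

*Proof.* On the support of $\chi_c$, (4) gives $|z_{c,t}+y_t|\le w$. By Lemma 1, $|u_c-\bar u|\le2w$ there. The same bound holds for $u_\emptyset$ everywhere. This proves the first claim.

By (4) and Lemma 1, $u_c'[h]$ is a convex combination of numbers $-\eta_t$ and $-\eta_t-\sigma h^\perp(i)$, with $t\in(a,b]$ and $i\in P_b$. Hence
$$|u_c'[h]|\le\bar\eta_b+|h_b|,\qquad|u_c'[h]+\eta_a|\le o_b+|h_b| .$$
From the definition of $z_{c,t}$, we also have $|z_{c,t}'[h]|\le\|h\|_\infty$. We use this last bound for the Hessian of the inner maximum in (2), and the bound $\bar\eta_b+|h_b|$ for the derivatives of the entries of the outer one. This gives
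$$0\le w\,u_c''[h]\le16q\big((\bar\eta_b+|h_b|)^2+\ell\|h\|_\infty^2\big).$$

Since the weights sum to one, their derivatives sum to zero. Therefore
$$u'[h]=\sum_c\chi_cu_c'[h]+\sum_c\chi_c'[h_b]\,(u_c-\bar u),$$
$$u''[h]=\sum_c\chi_cu_c''[h]+2\sum_c\chi_c'[h_b]\,(u_c'[h]+\eta_a)+\sum_c\chi_c''[h_b]\,(u_c-\bar u).$$
Let $e_1$ be $w$ times the first sum in $u''[h]$. The remaining bounds follow from property 2 of Lemma 2. ∎

Since $G_w$ vanishes on $(-\infty,8w]$, Lemma 5 has the following consequence:
$$\text{if }M_b+y_a+4\bar u\le0,\text{ then }G_w=G_w'=0\text{ at every scale of edge }b. \tag{6}$$

**Lemma 6.** *At every step $t$ that is not blocked, $f(x_t)=f^t(x_t)$ and $\nabla f(x_t)=\nabla f^t(x_t)$.*

*Proof.* We first show that, at the point $(x_t,y(x_t),\xi_t)$, the functions $F$ and $F^t$ have the same value and partial derivatives, and that $\partial F/\partial y_s=0$ for $s>t$. Recall that $y_s=0$ for $s\ge t$. The claim is clear for the first line of (3). We consider three kinds of edges.

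*Edges with $b<t$.* Their data are final, and their terms involve no $y_s$ with $s>t$.

*Edges with $a\ge t$.* Here $y_a=y_b=\bar u=0$. By (6), the minimizer is $M_b=0$, and the edge contributes zero to the value and to all partial derivatives. The same holds in $F^t$, where $u_{b,w}=u_\emptyset$.

*Live edges.* By property 3 of Lemma 2, the weights near $\xi_t|_{P_b}$ are final, and only active cells contribute. Let $c$ be active at step $t$. Any coordinate picked for $c$ at a later step $s$ was available when $c$ made its pick at step $t$. By (4) and line 3,
$$z_{c,t}(x_t)\ge0,\qquad z_{c,s}(x_t)\le z_{c,t}(x_t).$$
So, in the inner maximum of (2), each entry with $s>t$ lies at least $w/\ell$ below entry $t$. By Lemma 1, it can be deleted.

The inner maximum is at least $-w$. The outer entries with $s>t$ equal $-2w$, so they have zero partial derivatives. Thus $u_{b,w}$ has the same value and partial derivatives in $F$ as in $F^t$, its derivative in $y_s$ vanishes for $s>t$, and $u_{b,w}\ge-w$. In particular, the minimizing $M_b$ is the same in $F$ and $F^t$.

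It remains to consider the derivative of $\theta(y_b,M_b)$ in $y_b$, which equals $-H'(M_b)$. It vanishes if $M_b\le0$. At $M_b=0$, we have
$$\frac{\partial\Phi}{\partial M_b}\ge-H'(y_a)+\sum_wG_w'(y_a-4w).$$
If $y_a\le\gamma$, then $H'(y_a)=0$. Otherwise, since the smallest scale is $\gamma/16$, there is a largest scale $w$ with $13w\le y_a$. It satisfies $w\ge\min\{y_a/26,1\}$, so
$$G_w'(y_a-4w)=52w\ge\min\{2y_a,10\}\ge H'(y_a).$$
In both cases the derivative at $M_b=0$ is nonnegative, so the minimizer has $M_b\le0$. This proves the claim.

Finally, by the chain rule,
$$\nabla f=\partial_xF+\partial_\xi F+\sum_s\Big(\frac{\partial F}{\partial y_s}-\langle v_s,\partial_\xi F\rangle\Big)\frac{v_s}{|v_s|^2}.$$
For $s>t$, line 6 gives $v_s\perp\partial_\xi F$. These terms therefore vanish at $x_t$, and what remains is $\nabla f^t(x_t)$. ∎

**Lemma 7.** *At every point and for every $h$,*
$$\frac{\|h\|_\infty^2}{1+8\Theta^2}\le f''[h]\le CAn\|h\|_\infty^2 .$$

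*Proof.* Regard $\Phi$ as a function of $(x,M)$. At the minimizing $M$, we have $f''[h]=\min_\nu\Phi''[(h,\nu)]$.

For the lower bound, fix any $\nu$. The $\theta$ terms of edge $b$ contribute at least
$$2(\eta_a-\nu_b)^2+2(\eta_b-\nu_b)^2\ge\delta_b^2 .$$
The only contributions to $\Phi''$ that can be negative come from $e_2$ in Lemma 5. Since $0\le G_w'\le52w$ and there are $2J+5$ scales, their total size for edge $b$ is at most
$$CJ\big(B|h_b|\,o_b+B^2|h_b|^2\big)\le\frac{o_b^2}{2(J+1)^2}+C'J^4B^2|h_b|^2 .$$
We sum over $b$ using (5). If $C_1$ is large enough,
$$f''[h]\ge(2A-C'J^4B^2)|h^\perp|^2+\tfrac12|\delta|^2\ge|h^\perp|^2+\tfrac12|\delta|^2 .$$
By Lemma 4, $\|h\|_\infty\le|h^\perp|+2\Theta|\delta|$. The lower bound follows from the Cauchy–Schwarz inequality.

For the upper bound, take $\nu=0$. By the choice of $d_t$, the terms of (3) other than the $G_w$ contribute at most
$$2A|h^\perp|^2+2A\sum_t|v_t|^2\eta_t^2=2A|h|^2 . \tag{7}$$
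By Lemma 5, each $G_w$ term contributes
$$G_w''\cdot(\eta_a+4u'[h])^2+4G_w'\,u''[h]\le Cq\big(\bar\eta_b^2+B^2|h_b|^2+\ell\|h\|_\infty^2\big).$$
We sum over edges and scales, using (5), $\sum_b\ell(b)\le n$ and $|h|^2\le n\|h\|_\infty^2$. The total is at most $CAn\|h\|_\infty^2$. ∎

*Proof of Proposition 1.* By Lemmas 4 and 6, the oracle answers $k/2$ queries consistently with $f$. We first locate the minimizer, and then modify $f$ in two regions to obtain property 4.

*The minimizer.* From (3),
$$f(x)\ge A|\xi|^2+(y_0-1)^2+\tfrac12\sum_b(y_b-y_a)^2 . \tag{8}$$
Taking $M=0$ and using (6), we get $f(0)=1$. Taking $x=\sum_tv_t$ and all $M_b=1$, we get $f^\star\le16\gamma k=16/k$. For large $k$, (8) then gives $|y_t(x^\star)-1|\le1/20$ for all $t$, and $|x^\star|\le k$.

Every query has $y_k=0$, and so does the origin. These points are at distance at least $19/20$ from $x^\star$. Since $a(k)=0$, they also satisfy
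$$f(x)\ge(y_0-1)^2+y_0^2/2\ge1/3\ge f^\star+1/4 .$$

Next, $f$ is quadratic on the set where all $y_t\in[0.9,1.1]$. Indeed, $H'(s)=2(s-\gamma')$ on $[2\gamma,4]$, for some $\gamma'\in[\gamma,2\gamma]$. By (6), the minimizer on this set is $M_b=(y_a+y_b)/2-\gamma'$, and the $G_w$ and $\omega$ terms vanish. By (7) and convexity, we can write
$$f(x^\star+h)=f^\star+A|h|^2-Q(h)\qquad\text{for }|h|\le1/20,$$
where $Q$ is a quadratic form with $0\le Q(h)\le A|h|^2$.

*Cutoffs.* Let $g$ be $C^2$ and $\Lambda$-Lipschitz, with $|g(0)|\le\Lambda r$. By the product rule,
$$\big|\big(\varphi(|\cdot|/r)\,g\big)''[h]-\varphi(|\cdot|/r)\,g''[h]\big|\le\frac{C\Lambda}r|h|^2\le\frac{C\Lambda n}r\|h\|_\infty^2 . \tag{9}$$

*Modification at infinity.* Let $g=f-A|x|^2$. The functions $H'$, $G_w'$ and $\omega'(y)-2y$ are bounded by absolute constants, and $|\nabla u_{b,w}|\le4B$. It follows from (3) that $g$ is Lipschitz with constant $k^{1+o(1)}\le k^2$. We replace $f$ by
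$$A|x|^2+\varphi(|x|/k^4)\,g(x).$$
The new Hessian is a convex combination of $\nabla^2f$ and $2AI$, up to the error in (9). This error is $k^{-1+o(1)}\|h\|_\infty^2$, which is negligible compared with the lower bound of Lemma 7.

The new value and gradient at a point are determined by the old ones, so the oracle can report them instead. Queries with $|x|\le k^4/2$ keep their values. The others have error at least $1/4$ by strong convexity.

*Modification near the minimizer.* Let $\vartheta$ be a smooth even function, equal to $s^2$ on $[-1,1]$, with $0\le\vartheta''\le2$ and $\vartheta''=0$ outside $[-2,2]$. Let
$$\Psi(h)=k^{-4}\,\vartheta\big(k^2\sqrt{Q(h)}\big).$$
Then $0\preceq\nabla^2\Psi\preceq\nabla^2Q$, the function $\Psi$ is $4\sqrt A\,k^{-2}$-Lipschitz, and $\Psi(h)=Q(h)$ for $|h|\le2k^{-3}$. We add $\varphi(20|x-x^\star|)\,\Psi(x-x^\star)$ to $f$.

This changes $f$ only within distance $1/20$ of $x^\star$, so it affects no answer. In that ball, the new Hessian lies between $\nabla^2f$ and $2AI$, up to an error that is again negligible by (9). The minimizer and the minimum are unchanged, and property 4 now holds. Property 1 holds with $\mu_0=1/(2+16\Theta^2)$ and $L_0=CAn$. ∎

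## 7 Proof of the lower bound

Property 4 of Proposition 1 lets us replace $f$ near its minimizer by a small copy of a new hard instance, on the same coordinates. We first work in the dimension $n_k$ given by the proposition.

Let $\lambda=k^{-7}$, $f^{(0)}(x)=A|x|^2$ and $\lambda_s=\lambda^{s-1}$. We proceed in $T$ stages of $k/2$ queries each. At the start of stage $s$, the function $f^{(s-1)}$ is fixed. Let $\bar x_s$ be its minimizer, and let $\mathcal B_s$ be the closed Euclidean ball of radius $\lambda_sk^4$ around $\bar x_s$.

During the stage, we pass the rescaled queries $(x-\bar x_s)/\lambda_s$ to a new copy of the oracle, which produces a function $f_s$. We answer according to
$$f^{(s)}(x)=\begin{cases}f^{(s-1)}(\bar x_s)+\lambda_s^2f_s\big((x-\bar x_s)/\lambda_s\big)&\text{if }x\in\mathcal B_s,\\ f^{(s-1)}(x)&\text{otherwise.}\end{cases}$$

By property 4, the two expressions agree when $\lambda_sk^4\le|x-\bar x_s|\le2\lambda_sk^4$. Hence $f^{(s)}$ is $C^2$ and satisfies the Hessian bounds of property 1. By properties 2 and 3, the balls are nested, and $\mathcal B_{s+1}$ contains neither the origin nor any query of the first $s$ stages. All answers are therefore consistent with $f=f^{(T)}$, and $f(0)-f^\star\le1$.

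Suppose that a method makes fewer than $Tk/2$ queries. We treat its output as the remaining queries. If $\hat x\in\mathcal B_T$, property 3 gives
$$f(\hat x)-f^\star\ge\lambda_T^2/4 .$$
The same bound holds on the boundary of $\mathcal B_T$ by property 4, and thus outside $\mathcal B_T$ by convexity. Choose
$$T=1+\Big\lfloor\frac{\log(1/(5\varepsilon))}{14\log k}\Big\rfloor\ \ge\ \frac{\log(1/\varepsilon)}{15\log k}.$$
Then $\lambda_T^2/4>\varepsilon$, and the method fails. The number of queries needed is thus at least
$$\frac{k\log(1/\varepsilon)}{30\log k}. \tag{10}$$

It remains to pass to $\ell_p$ in dimension $n$. By Proposition 1, both $n_k$ and $2L_0/\mu_0$ are at most $k\,2^{C\sqrt J}$. Let $k$ be the largest power of two for which this quantity is at most $N$. Then $k\ge Ne^{-C'\sqrt{\log N}}$, and $k$ is sufficiently large when $N\ge N_0$.

Let $\mu_1=\mu_0n_k^{-2/p}$. On $\mathbb R^n=\mathbb R^{n_k}\times\mathbb R^{n-n_k}$, define
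$$\hat f(x',x'')=f(x')+\frac{\mu_1}2|x''|^2 .$$
Since $p\ge2$, for $h=(h',h'')$ we have
$$\mu_1\|h\|_p^2\le\mu_1\big(\|h'\|_p^2+|h''|^2\big)\le\hat f''[h]\le\big(L_0+\mu_1n^{1-2/p}\big)\|h\|_p^2 .$$
The condition number of $\hat f$ is therefore at most
$$\frac{L_0}{\mu_0}n_k^{2/p}+n^{1-2/p}\le\frac{N^{1+2/p}}2+\frac\kappa2\le\kappa .$$
After multiplication by $\mu/\mu_1$, the function $\hat f$ belongs to the given class. A method for $\hat f$ yields a method for $f$ with the same number of queries and the same relative accuracy. The bound (10) thus applies. Absorbing $30\log k$ into the factor $e^{C\sqrt{\log N}}$ completes the proof of Theorem 1. ∎

## 8 Conclusion

For $p\ge2$ and $\kappa\ge2n^{1-2/p}$, the deterministic cost of each additional digit of accuracy is $\min\{n,\kappa^{p/(p+2)}\}$, up to a subpolynomial factor. Restarted accelerated mirror descent uses strong convexity only through quadratic growth, and the theorem shows that little is lost by doing so.

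Our oracle chooses each $v_t$ after seeing the query, so the proof does not apply to randomized methods. Whether randomization helps in $\ell_\infty$ remains open. The factor $e^{C\sqrt{\log N}}$ comes from Lemma 2, and a version of that lemma with polylogarithmic $B$ would make the loss polylogarithmic.
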